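# Visual Autoregressive Transformers Must Use $\Omega(n^2d)$ Memory Even with an External Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao et al. proved that a Visual Autoregressive transformer with an $n\times n$ last scale and dimension $d\ge C\log n$ needs $\Omega(n^2d)$ bits of memory. Their bound, like the later streaming bounds, assumes that whatever leaves memory is lost. We remove this assumption. The earlier scales may be preprocessed into an arbitrary external data structure with $W$ pages of $w$ bits. The last scale is then computed with $S$ bits of fast memory and $T$ page reads. For $b$-bit entries and accuracy $2^{-b}$, with $d,b\ge 32\log n$ and $I=n^2db$, we prove that either $S=\Omega(I)$ or
$$T=\Omega\Big(\min\Big\{\frac{n^2d}{\log(2+Ww/I)},\ \frac{I^2}{wS}\Big\}\Big).$$
The second term is attained by FlashAttention-style tiling, so no index improves on tiling when pages are large. For a cache stored verbatim and read entry by entry, we also remove the conditions on dimension and accuracy. For every $2\le d\le n^2$ and every error $\epsilon$ below a universal constant, $(T+n^2d)S=\Omega(n^4d\min\{d,\epsilon^{-2}\})$. For $b=\Theta(\log n)$ this product is optimal up to one logarithmic factor. All bounds are unconditional.

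## 1 Introduction

Image generators increasingly rely on autoregressive transformers. The Visual Autoregressive (VAR) transformer [TJY+24] builds an image from coarse to fine, and each scale attends to the keys and values of all earlier scales. At high resolution this key-value (KV) cache takes up much of the available memory.

Cao et al. [CLK+25], building on Haris and Onak [HO25], showed that the cache cannot be compressed in the worst case. If the last scale has side $n$ and $d\ge C\log n$, exact attention needs $\Omega(n^2d)$ bits. But an inference system need not discard what it cannot hold. It can move the cache to slower storage, build an index over it, and fetch pages on demand [SZY+23, LCL+24]. One-way communication arguments do not constrain such a system.

**Problem 1.1.** *Can an external data structure reduce the fast memory of a VAR transformer below $n^2d$?*

**Definition 1.2** (Offloading scheme, informal version of Definition 3.2). An encoder turns the cache of the earlier scales into $W$ read-only pages of $w$ bits, in any way it likes. A decoder with $S$ bits of memory sees the last scale for free, reads $T$ pages, and writes each entry of the attention output once, in any order.

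The setting of [CLK+25] is the case $T=0$. For $T>0$ there is a quantitative question.

**Problem 1.3.** *What is the best trade-off between $S$ and $T$, and how does it depend on the accuracy?*

Our main result concerns arbitrary encoders. Let entries have $b$ bits, so that the cache has $\Theta(I)$ bits with $I=n^2db$.

**Theorem 1.4** (Lower bound with an arbitrary index, informal version of Theorem 4.5). *For $d,b\ge32\log n$, every scheme with accuracy $2^{-b}$ has $S=\Omega(I)$ or*
$$T=\Omega\Big(\min\Big\{\frac{n^2d}{\log(2+Ww/I)},\ \frac{I^2}{wS}\Big\}\Big).$$

For example, suppose that a page holds one token, the index has polynomial size, and the decoder fetches $O(n^2)$ pages. Then $\Omega(n^2db)$ bits of fast memory are still needed once $d\ge C\log n$, where $C$ depends on the hidden constants.

Theorem 1.4 is strongest for large pages and high accuracy. Our second result covers single-entry reads and coarse accuracy, for a cache stored verbatim.

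**Theorem 1.5** (Lower bound in every dimension, informal version of Theorem 4.7). *For $d\ge2$ and root-mean-square error $\epsilon$ below a universal constant,*
$$(T+n^2d)\,S=\Omega\big(n^4d\min\{d,\epsilon^{-2}\}\big).$$

### 1.1 Our Contributions

- We extend the $\Omega(n^2d)$ bound of [CLK+25] to algorithms that consult an arbitrary data structure. The resulting trade-off is tight up to a constant factor when $wS\ge Ib\log(2+Ww/I)$.
- For a verbatim cache, we determine the optimal product of reads and memory up to a factor $O(\log n)$, for $b=\Theta(\log n)$, every dimension $2\le d\le n^2$, and every error from $2^{-b}$ to a constant. In particular, exact attention with $O(n^2d)$ reads needs $\Omega(n^2d)$ bits for every such $d$.
- We replace the reduction from Index by a strong direct product lemma. In it the receiver chooses which outputs to predict and gets extra advice that depends on the queries.

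As in [CLK+25], the queries, keys and values are worst-case. Our decoder cannot write to external storage during the last scale, so any scratch space counts toward $S$.

### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 defines the model and collects tools. Section 4 proves the lower bounds and the matching upper bounds. Section 5 lists what remains open.

## 2 Related Work

We review three lines of research and identify the ideas we borrow.

### 2.1 Visual Autoregressive Models

Next-scale prediction was introduced in [TJY+24]. Recent methods such as HACK++ [QJL+26] and HeatKV [CBI+26] prune its cache head by head. The formal compression problem and its first lower bound are due to [CLK+25].

### 2.2 KV Cache Compression

Haris and Onak [HO25] proved the linear space bound for token-by-token generation. For keys and queries of bounded norm, Kochetkova et al. [KSH+25] gave sublinear streaming algorithms. Chen et al. [CFI+26] obtained nearly tight space bounds for that setting, and Liberty, Andoni and Kleiner [LAK26] obtained nearly optimal coresets. All of these lower bounds concern a summary that must answer queries without further access to the data. Our hard inputs have large norms, so they are consistent with those upper bounds.

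### 2.3 Theoretical Limitations of Transformers

The closest work on memory traffic is that of Saha and Ye [SY24]. They proved that FlashAttention [DFE+22] is I/O-optimal for large fast memory among algorithms that compute all entries of $QK^\top$. Papp, Sobczyk and Zouzias [PSZ26] studied the I/O cost of approximate attention, with lower bounds that are algorithm-specific beyond the cost of reading the input. These models allow external writes, which ours does not. On the other hand, we assume nothing about what the algorithm computes, and Theorem 1.4 allows arbitrary preprocessing.

Several of our techniques are classical.

- Cutting a computation into blocks is due to Borodin and Cook [BC82]. Abrahamson [Abr91] combined it with rank arguments. Beame [Bea91] used outputs that any unread item may spoil.
- Keeping a random subset of pages is the cell-sampling method [Sie04, PTW10, Lar12].
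- Removing advice by playing many independent instances follows [IK10, CGLQ20].
- Our second hard input is modeled on CountSketch [CCF02]. It hides its labels with Laplace-type noise, as in differential privacy [DMNS06].

Addressing a token through the coordinates $(z,z^2)$ is a standard device.

## 3 Preliminary

Section 3.1 recalls the compression problem, Section 3.2 defines offloading schemes, and Section 3.3 states four tools. Logarithms are in base 2 unless written $\ln$. Throughout, $n$ exceeds a universal constant, $m:=n^2$, and $d\le m$.

### 3.1 KV-Cache Compression in VAR

Scale $i\in[N]$ is a $2^{i-1}\times2^{i-1}$ token map, and $n=2^{N-1}$. Thus scale $N$ has $m$ tokens, scale $N-1$ has $m/4$, and there are fewer than $2m$ in total.

**Definition 3.1** (VAR attention, after [CLK+25]). Scale $i$ supplies matrices $Q_i,K_i,V_i$ with one row in $\mathbb R^d$ per token. The cache $(\mathsf K_i,\mathsf V_i)$ consists of the keys and values of scales $1,\dots,i$. The target $O\in\mathbb R^{m\times d}$ has, for each row $q$ of $Q_N$, the row
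$$\frac{\sum_\ell e^{\langle q,k_\ell\rangle}v_\ell}{\sum_\ell e^{\langle q,k_\ell\rangle}},$$
where $\ell$ ranges over all tokens of $(\mathsf K_N,\mathsf V_N)$. We call $\langle q,k_\ell\rangle$ a *score*. The input is *$b$-bit* if all entries are multiples of $2^{-b}$ in $[-2^b,2^b]$ and all value entries lie in $[-1,1]$.

### 3.2 Offloading Schemes

**Definition 3.2** (Offloading scheme, formal version of Definition 1.2). A scheme with parameters $(S,T,W,w)$ has an encoder and a decoder that share a random string.

The encoder maps $(\mathsf K_{N-1},\mathsf V_{N-1})$ to $W$ pages of $w$ bits. The decoder has a state in $\{0,1\}^S$, whose initial value may be any function of the input and the random string. The state, the triple $(Q_N,K_N,V_N)$ and the random string determine its next action, which is one of the following:

- read a page, and move to a state that may depend on its content;
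- write a real number to one position of $\widehat O\in\mathbb R^{m\times d}$, and move to a new state;
- halt.

Every run makes at most $T$ reads and writes each position exactly once. Computation is unrestricted.

The scheme is *plain* if its pages are the individual entries of $(\mathsf K_{N-1},\mathsf V_{N-1})$. It is *$\epsilon$-accurate* if, on every $b$-bit input, $\|\widehat O-O\|_F\le\epsilon\sqrt{md}$ with probability at least $9/10$.

**Remark 3.3.** A streaming algorithm that retains $S_0$ bits after scale $N-1$ gives a scheme with $T=0$ and $S=S_0+O(\log n)$. The state consists of those bits and a counter for the output position.

**Definition 3.4** (Blocks). Designate $M$ output positions and let $1\le k\le M$. Cut a run after every $k$-th write to a designated position. The first $\lfloor M/k\rfloor\ge M/(2k)$ pieces are its *blocks*.

Given the pages, the last scale and the random string, a block is determined by its starting state.

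### 3.3 Analytic Tools

**Lemma 3.5** (Stability). *Let all value entries lie in $[-1,1]$.*

1. *Changing every score by at most $\theta$ changes each output entry by at most $\theta$.*
2. *Deleting tokens whose total weight is at most $\theta$ times that of the rest changes each output entry by at most $2\theta$.*

*Proof.* Along the segment between the two score vectors, the derivative of an output entry is the softmax covariance of the score change and the value. This is at most $\theta$ in absolute value. For the second claim, the output is a convex combination in which the deleted tokens have coefficient at most $\theta$. ∎

We use Kashin's theorem [Kas77]: for a universal $c_K\in(0,1]$, every $\mathbb R^d$ has a subspace of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge c_K\sqrt d\,\|v\|_2$. Put $\alpha:=c_K^2/4$.

**Lemma 3.6.** *Let $d\ge2$ and $r\le\max\{2,d/2\}$. There is $\Pi\in\mathbb R^{r\times d}$ with orthonormal rows and the following property. For every $U\subseteq[d]$ with $|U|\le\alpha d$ and every $y\in\mathbb R^r$, some $\Delta$ vanishing on $U$ satisfies $\Pi\Delta=y$ and $\|\Delta\|_2\le\|y\|_2/\alpha$.*

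*Proof.* If $d\le3$, then $U$ is empty and $\Delta=\Pi^\top y$ works. Otherwise choose the rows in Kashin's subspace. Each $v$ in the row space has $\|v_U\|_1\le\frac{c_K}2\sqrt d\|v\|_2$, and hence $\|v_{U^c}\|_2\ge\frac{c_K}2\|v\|_2\ge\alpha\|v\|_2$. So the columns of $\Pi$ outside $U$ form a matrix whose $r$ singular values are all at least $\alpha$. Apply its pseudoinverse to $y$. ∎

**Lemma 3.7** ([RV13, Corollary 2.4]). *There is a universal $c_0>0$ such that, for every nonzero real matrix $A$, every vector $y$, and a uniform sign vector $\sigma$,*
$$\Pr\big[\|A\sigma-y\|_2<\tfrac12\|A\|_F\big]\le2\exp\big(-c_0\|A\|_F^2/\|A\|^2\big).$$

**Lemma 3.8** ([DR98]). *When balls are thrown independently into bins, the indicators of the nonempty bins are negatively associated. Independent unions and nonnegative rescalings preserve negative association. A sum of negatively associated variables in $[0,1]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.*

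## 4 Sub-quadratic Space Is Impossible Even with an External Index

Section 4.1 introduces a communication problem, and Section 4.2 proves its hardness. Section 4.3 derives the main theorem. Section 4.4 treats coarse approximation, and Section 4.5 gives the upper bounds.

### 4.1 Multi-Sum Problem

Fix a prime $p\ge2^{52}$, a multiple $t$ of 4 with $2\log m\le t<p$, and an integer $B\ge1$ with $tB\le m$. Put $X:=t^2B\le m^2$ and $\delta:=2^{-60}$.

**Definition 4.1** (Multi-Sum). Alice holds a uniform $x\in\mathbb F_p^X$, viewed as vectors $x_{a,z}\in\mathbb F_p^t$ for $a\in[t]$ and $z\in[B]$. A *request* is a triple $(s,\omega,u)\in[B]^t\times\mathbb F_p^t\times\mathbb F_p^t$. It defines the linear forms
$$F_j(x)=\sum_{a=1}^t\omega_a\,a^{j-1}\langle u,x_{a,s_a}\rangle,\qquad j\in[t/4].$$
Bob holds $m$ independent uniform requests. A *position* is a pair consisting of one of these requests and an index $j$.

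Alice sends Bob $\Lambda$ bits that depend only on $x$. A helper who sees both $x$ and the requests sends him $S$ more bits. Bob then names $k$ distinct positions of his choice, and he wins if he gives the correct value of each corresponding form.

### 4.2 Hardness of Multi-Sum Problem

We first show that a single request is very unlikely to depend on a small space of known forms.

**Lemma 4.2.** *Let $\mathcal E$ be a space of linear forms with $\dim\mathcal E\le\delta X/2$. For a uniform request, $F_1,\dots,F_{t/4}$ are linearly independent modulo $\mathcal E$, except with probability at most $2^{-12t}$.*

*Proof.* Identify forms with elements of $\mathbb F_p^{[t]\times[B]}\otimes\mathbb F_p^t$. For $\xi\in\mathbb F_p^{t/4}$, put $f_\xi(a)=\sum_j\xi_ja^{j-1}$. Then
$$\sum_j\xi_jF_j=\Big(\sum_a\omega_af_\xi(a)\,e_{a,s_a}\Big)\otimes u .$$
We expose $u$, $s$ and $\omega$ in turn.

*Choice of $u$.* Let $\mathcal E_u=\{g:g\otimes u\in\mathcal E\}$, and call $u$ exceptional if $\dim\mathcal E_u>\delta tB$. For linearly independent vectors $u$, the subspaces $\mathcal E_u\otimes u$ form a direct sum inside $\mathcal E$. So $t/2$ independent exceptional vectors would give $\dim\mathcal E>\delta X/2$. The exceptional vectors therefore span a space of dimension below $t/2$, and they have probability at most $p^{-t/2}$. Fix a nonexceptional $u$.

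*Choice of $s$.* Choose a set $\mathcal P$ of $\dim\mathcal E_u$ coordinates such that restriction to $\mathcal P$ is injective on $\mathcal E_u$. Let $Y$ count the $a$ with $(a,s_a)\in\mathcal P$. It is a sum of independent indicators with mean at most $\delta t$, so
$$\Pr[Y\ge t/4]\le\delta^{t/4}\,\mathbb E[\delta^{-Y}]\le(e\delta^{1/4})^t .$$
Fix $s$ with $Y<t/4$. The space $\mathcal Z=\{\gamma\in\mathbb F_p^t:\sum_a\gamma_ae_{a,s_a}\in\mathcal E_u\}$ then has dimension at most $Y<t/4$.

*Choice of $\omega$.* For $\xi\ne0$, the polynomial $f_\xi$ is nonzero at more than $3t/4$ points of $[t]$. Hence $(\omega_af_\xi(a))_a$ is uniform on a subspace of dimension above $3t/4$, and it lies in $\mathcal Z$ with probability at most $p^{-t/2}$. A union bound over $\xi$ gives $p^{-t/4}$.

Each of the three failure probabilities is at most $2^{-13t}$. ∎

Bob chooses his positions after seeing the requests, so we need a statement about all choices at once.

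**Lemma 4.3.** *Draw at most $m^3$ independent uniform requests, and let $1\le k^*\le\delta X/2$. Except with probability at most $2^{-12k^*}$, the forms at any $k^*$ distinct positions have rank at least $k^*/2$.*

*Proof.* Suppose that some $k^*$ positions have rank below $k^*/2$. List the requests involved in decreasing order of their number of selected positions. Call a request *bad* if its $t/4$ forms are dependent modulo the span of the forms selected from earlier requests. Every other request raises the rank by its number of selected positions. So the bad requests hold more than $k^*/2$ positions.

For $\tau\in[t/4]$, the requests with at least $\tau$ selected positions form a prefix of the list. Let $\ell_\tau$ be its length, and let $\beta_\tau$ be the number of bad requests in it. Then $\sum_\tau\ell_\tau=k^*$ and $\sum_\tau\beta_\tau>k^*/2$. Hence some $\tau$ satisfies
$$\beta_\tau\ge\ell_\tau/4+k^*/t .$$

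We take a union bound over such prefixes. A prefix of length $\ell\ge1$ is described by a sequence of distinct requests, their selected indices (at most $k^*$ in total), and the subset that is bad. Since $m^3\le2^{3t/2}$, there are at most $(m^3\cdot2^{t/4}\cdot2)^\ell\le2^{2t\ell}$ descriptions.

Fix a description and expose its requests in order. Each is independent of the preceding span, whose dimension is at most $k^*$. By Lemma 4.2, the description is realized with probability at most $2^{-12t(\ell/4+k^*/t)}$. The total is at most $\sum_{\ell\ge1}2^{-t\ell}\,2^{-12k^*}\le2^{-12k^*}$. ∎

**Lemma 4.4** (Strong direct product). *Suppose that*
$$1\le k\le\frac{\delta X}4,\qquad\Lambda\le\frac{\delta X\log p}{32},\qquad S\le\frac{k\log p}8 .$$
*Then every protocol for Multi-Sum, even with public randomness, wins with probability at most $2^{-11k}$.*

*Proof.* By averaging, we may assume the protocol is deterministic. Let $\varepsilon$ be its winning probability. Put $\nu=\lfloor\delta X/(2k)\rfloor$ and $k^*=\nu k$, so that $\delta X/4\le k^*\le\delta X/2$.

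Play $\nu$ games with the same $x$ and independent requests. By Jensen's inequality over $x$, all of them are won with probability at least $\varepsilon^\nu$.

There are $\nu m\le m^3$ requests in total. Fix them so that the conclusion of Lemma 4.3 holds. Alice's message is the same in every game, so there are at most $2^{\Lambda+\nu S}\le p^{k^*/4}$ tuples of messages. Each tuple determines $k^*$ positions and their claimed values. These equations have rank at least $k^*/2$, so at most a $p^{-k^*/2}$ fraction of all $x$ satisfy them. Therefore
$$\varepsilon^\nu\le2^{-12k^*}+p^{-k^*/4}\le2^{-11k^*}.$$
Taking $\nu$-th roots completes the proof. ∎

### 4.3 Space Lower Bound for Precise Attention Computation

**Theorem 4.5** (Lower bound with an arbitrary index, formal version of Theorem 1.4). *There is a universal $c>0$ such that the following holds. Let $32\log n\le d\le n^2$ and $b\ge32\log n$. Put $I=n^2db$ and $\kappa=\log(2+Ww/I)$. Every $2^{-b}$-accurate scheme with $S\ge\max\{w,b\}$ satisfies*
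$$S\ge cI\qquad\text{or}\qquad T\ge c\min\Big\{\frac{n^2d}{\kappa},\ \frac{I^2}{wS}\Big\}.$$

The idea is as follows. Alice encodes $x$ in the keys, Bob encodes his requests in the queries, and the attention output reveals the forms. If $T$ is small, some block reads few pages. A random sample of pages contains all of them often enough to contradict Lemma 4.4.

*Proof.* Set
$$t=4\lfloor d/32\rfloor,\qquad B=\lfloor m/(8t)\rfloor,\qquad P=2^{\lfloor b/15\rfloor}\ge m,$$
and choose a prime $p\in(P/2,P]$. These parameters meet the conditions of Section 4.1. They also give $t=\Theta(d)$, $m/16\le tB\le m/8$, and $X\log p=\Theta(I)$.

Represent field elements by integers in $\{0,\dots,p-1\}$, except that each $\omega_a$ is represented in $\{1,\dots,p\}$. Keys and queries use $t$ address blocks of three coordinates each, and $t$ payload coordinates. Their remaining coordinates are zero.

**Alice.** For $a\in[t]$, $z\in[B]$ and $\tau\in\{\pm1\}$, she places one token in scale $N-1$.

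- Its key has $(z,z^2,1)$ in address block $a$, zeros in the other address blocks, and payload $\tau P^{-10}x_{a,z}$.
- Its value has entry $\tau v_{a,j}/P$ in coordinate $j\le t/4$, where $v_{a,j}=a^{j-1}\bmod p$. Its other entries are zero.

This uses $2tB\le m/4$ tokens. All other keys and values, including those of scale $N$, are zero.

**Bob.** Let $\beta=20\log P$. He turns each request $(s,\omega,u)$ into a query with payload $u$ and with
$$\big(2\beta s_a,\ -\beta,\ \beta(1-s_a^2)+\ln\omega_a\big)$$
in address block $a$. After $\ln\omega_a$ is rounded to a multiple of $2^{-b}$, the whole input is $b$-bit.

**Recovering the forms.** Before rounding, the score of token $(a,z,\tau)$ is
$$\beta\big(1-(z-s_a)^2\big)+\ln\omega_a+\tau P^{-10}\langle u,x_{a,z}\rangle .$$
The last term has magnitude at most $P^{-10}tp^2\le P^{-7}$. So tokens with $z=s_a$ have score at least $\beta-1$, and all other tokens have score at most $\ln p+1$. By Lemma 3.5, ignoring the other tokens and the rounding changes each output entry by at most $2P^{-14}$.

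Write $y_a=P^{-10}\langle u,x_{a,s_a}\rangle$ and $\bar\omega=\sum_a\omega_a\le P^2$. For $j\le t/4$, the tokens with $z=s_a$ produce the output
$$\frac{\sum_a\omega_a(v_{a,j}/P)\sinh y_a}{\sum_a\omega_a\cosh y_a}.$$
For $|y|\le1$ we have $|\sinh y-y|\le y^2$ and $0\le\cosh y-1\le y^2$. Hence this output is within $2P^{-14}$ of
$$\frac{1}{P^{11}\bar\omega}\sum_a\omega_av_{a,j}\langle u,x_{a,s_a}\rangle .$$
The sum is an integer congruent to $F_j(x)$ modulo $p$, and the factor in front is at least $P^{-13}$.

An accurate output adds an error of at most $2^{-b}\sqrt{md}\le P^{-14}$ to each entry. The total error is at most $5P^{-14}<P^{-13}/2$. So Bob recovers $F_j(x)$ from the corresponding entry of $\widehat O$ by rescaling and rounding. We designate these $M=mt/4$ positions.

**Sampling pages.** Assume $S<cI$, and set
$$k=\Big\lceil\frac{8S}{\log p}\Big\rceil,\qquad G=\Big\lfloor\frac{\delta X\log p}{32w}\Big\rfloor .$$
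Since $S\ge b$, we have $k=O(S/b)$. For small enough $c$ we have $k\le\delta X/4\le M$. Since $w\le S<cI$, we also have $G\ge1$, and so $G=\Theta(I/w)$. Add blank pages to reach $W'=\max\{W,G\}$ pages. Then $1\le\log(2W'/G)=O(\kappa)$.

Every run has a block with at most $h:=\lfloor T/\lfloor M/k\rfloor\rfloor$ reads. Suppose that $h\le G/2$, and consider the following protocol.

1. Public randomness selects the scheme's random string and, independently, a uniform set $\Gamma$ of $G$ pages.
2. Alice runs the encoder and sends the contents of the pages in $\Gamma$.
3. The helper sends the starting state of a block with at most $h$ reads.
4. Bob simulates this block and decodes its $k$ designated outputs. He gives up if it reads a page outside $\Gamma$.

The run is accurate with probability at least $9/10$. Given the run, all pages of the chosen block lie in $\Gamma$ with probability at least $(G/(2W'))^h$. Lemma 4.4 applies with $\Lambda=Gw$ and gives
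$$\frac9{10}\Big(\frac G{2W'}\Big)^h\le2^{-11k}.$$
Thus $h\ge10k/\log(2W'/G)$.

In all cases, $h\ge\min\{G/2,\ 10k/\log(2W'/G)\}$. Consequently
$$T\ge\frac{hM}{2k}\ge\min\Big\{\frac{GM}{4k},\ \frac{5M}{\log(2W'/G)}\Big\}=\Omega\Big(\min\Big\{\frac{I^2}{wS},\ \frac{n^2d}\kappa\Big\}\Big).\qquad∎$$

**Corollary 4.6.** *In the setting of Theorem 4.5, suppose the decoder transfers $Tw\le rI$ bits, where $1\le r<cw/(b\kappa)$. Then $S\ge cI/r$.*

*Proof.* If $S\ge cI$, there is nothing to prove. Otherwise, since $T\le rI/w<cn^2d/\kappa$, the theorem gives $rI/w\ge cI^2/(wS)$. ∎

Taking $w=\Theta(db)$, $\kappa=O(\log n)$ and $r=O(1)$ gives the example after Theorem 1.4. Taking $T=0$ in Theorem 4.5 and using Remark 3.3 recovers the main theorem of [CLK+25].

### 4.4 Space Lower Bound for Approximate Attention Computation

The preceding proof reads integers from the low-order bits of the output. For coarse accuracy we use a different input, whose outputs are averages of about $t$ random signs.

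**Theorem 4.7** (Lower bound in every dimension, formal version of Theorem 1.5). *Let $2\le d\le n^2$, $b\ge32\log n$, $0<\epsilon\le2^{-17}$ and $S\ge1$. Every plain $\epsilon$-accurate scheme satisfies*
$$(T+n^2d)\,S=\Omega\big(n^4d\min\{d,\epsilon^{-2}\}\big).$$
*If the scheme instead approximates all entries within a factor $1\pm2^{-17}$, with probability at least $9/10$, then $(T+n^2d)S=\Omega(n^4d^2)$.*

*Proof.* For additive error let $t=\max\{1,\lfloor\min\{d/32,\,2^{-34}\epsilon^{-2}\}\rfloor\}$. For relative error let $t=\max\{1,\lfloor d/32\rfloor\}$. It suffices to prove $(T+md)S=\Omega(m^2dt)$.

Let $B=\lfloor m/(12t)\rfloor$, so that $m/24\le tB\le m/12$. Let $D\ge t$ be the largest power of two not exceeding $d$, and let $H$ be a $D\times D$ Hadamard matrix. Take $\Pi\in\mathbb R^{2t\times d}$ from Lemma 3.6. For a *label* $\lambda\in\{0,\dots,B\}^t$, put $\psi(\lambda)=(\lambda_a,\lambda_a^2)_{a\in[t]}$.

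**Step 1: the input.** There are $B$ *items* of each *type* $g\in[t]$. The *secret* of item $\iota$ consists of a bin $z_{\iota,a}\in[B]$ and a sign $\sigma_{\iota,a}$ for every $a\in[t]$. All bins and signs are independent and uniform.

An item of type $g$ has two tokens in scale $N-1$, indexed by $\tau\in\{\pm1\}$.

- The label has $\lambda_a=z_{\iota,a}$ if $\sigma_{\iota,a}=\tau$, and $\lambda_a=0$ otherwise.
- The key is $\Pi^\top\psi(\lambda)+\rho$. The noise $\rho\in\ker\Pi$ is independent, with density proportional to $\exp(-\alpha\|\rho\|_2/m^3)$.
- The value is $\tau$ times column $g$ of $H$, padded with zeros.

For each $s\in[B]$, add a token with key $\Pi^\top\psi(s,\dots,s)$ and value zero. This uses at most $3tB\le m/4$ tokens. All other tokens have key, value and label zero.

For $(a,s)\in[t]\times[B]$, include the query $m\Pi^\top y$, where $y$ has $(2s,-1)$ in its $a$-th pair of coordinates and is zero elsewhere. All other queries are zero. Finally, replace every entry by the nearest $b$-bit number.

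Before rounding, query $(a,s)$ gives a token with label $\lambda$ the score $m(s^2-(s-\lambda_a)^2)$. Let $\ell_{a,s}$ count the items with $z_{\iota,a}=s$. The tokens with $\lambda_a=s$ produce the output
$$O^*_{a,s,j}=\frac1{1+\ell_{a,s}}\sum_{\iota:\,z_{\iota,a}=s}\sigma_{\iota,a}H_{j,g(\iota)},\qquad j\in[D].$$
We designate these $M=tBD\ge md/48$ positions.

Each noise vector has $\mathbb E\|\rho\|_2\le m^4/\alpha$. By Markov's inequality, with probability at least $1-1/m$ all noise vectors have norm at most $m^6/\alpha$. In that case all entries are at most $m^7$ in magnitude, and rounding changes each score by $O(m^{-7})$. Tokens with $\lambda_a\ne s$ have scores lower by at least $m$. Lemma 3.5 then gives $|O_e-O^*_e|\le1/m$ at every designated position $e$.

**Step 2: a cost for each output.** Put $c_1=2^{-13}$. We claim that, with probability at least $1/2$,
$$\sum_{e\text{ designated}}(\widehat O_e-O^*_e)^2\le c_1^2M/t. \tag{1}$$

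For additive error, the square root of the left side is at most $(7\epsilon+1/m)\sqrt M$. This suffices because $\epsilon\le2^{-17}/\sqrt t$.

For relative error, $\ell_{a,s}$ is binomial with mean $t$, so $\mathbb E(O^*_e)^2\le\mathbb E[1/(1+\ell_{a,s})]\le1/t$. Hence $\sum_e(O_e^*)^2\le4M/t$ with probability at least $3/4$. The square root of the left side of (1) is then at most $2^{-16}\sqrt{M/t}+2\sqrt M/m$. The three failure probabilities sum to at most $1/10+1/4+1/m<1/2$.

Fix the scheme's random string so that (1) still has probability at least $1/2$. Define the *cost* of writing $y$ at $e=(a,s,j)$ to be
$$\frac{1+\ell_{a,s}}{4t}+\frac{t}{2c_1^2}(y-O^*_e)^2 .$$
The first terms always sum to $M(1+t)/(4t)\le M/2$. So under (1), the total cost is at most $M$.

**Step 3: few reads reveal few secrets.** Let $h=\lfloor\alpha d\,tB/2\rfloor$, so that $h=\Theta(md)$ and $h\le md$. Fix a starting state and $k\le M$. Run the decoder from that state, and say that it *succeeds* if it writes $k$ distinct designated entries, of total cost at most $4k$, using at most $h$ reads. We will show that
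$$\Pr[\text{success}]\le6\cdot2^{-\gamma k},\qquad\gamma=c_2t/D, \tag{2}$$
for a universal $c_2\in(0,1]$.

Condition on the results of the reads. They determine the set $R$ of $k$ positions and the written numbers $y_e$. They impose a separate condition on each item, so the items remain independent. Call an item *light* if at most $\alpha d$ entries of its two keys were read. At least $tB/2$ items are light.

Consider a key read on a set $U$ with $|U|\le\alpha d$, and two labels $\lambda,\lambda'$. Lemma 3.6 gives $\Delta$ vanishing on $U$ with $\Pi\Delta=\psi(\lambda')-\psi(\lambda)$ and $\|\Delta\|_2\le m^2/\alpha$. Let $\Delta'$ be the orthogonal projection of $\Delta$ onto $\ker\Pi$. Then the vectors
$$\Pi^\top\psi(\lambda)+\rho\qquad\text{and}\qquad\Pi^\top\psi(\lambda')+\rho+\Delta'$$
agree on $U$. A shift by $\Delta'$ changes the density of $\rho$ by a factor of at most $e^{1/m}$.

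By Bayes' rule, the conditional law of a light item's secret is therefore at most $e^{2/m}$ times the uniform law. There are at most $m/12$ items. So, at the price of a factor $e^{1/6}<2$, we may treat the secrets of the light items as independent and uniform.

**Step 4: light items spoil the outputs.** Let $Y_{a,s,g}$ indicate that some light item of type $g$ has $z_{\iota,a}=s$. If $L_g\le B$ items of type $g$ are light, then
$$\mathbb EY_{a,s,g}=1-(1-1/B)^{L_g}\ge L_g/(2B).$$
Hence $\Phi:=\sum_{(a,s,j)\in R}\sum_gY_{a,s,g}$ has mean at least $kt/4$. Each indicator occurs in $\Phi$ with coefficient at most $D$. Lemma 3.8, applied to $\Phi/D$, gives
$$\Pr[\Phi<kt/8]\le\exp(-kt/(32D)).$$

Fix all bins so that $\Phi\ge kt/8$. Let $R'$ consist of the positions $(a,s,j)\in R$ with $1+\ell_{a,s}\le256t$. If $|R\setminus R'|>k/16$, the cost already exceeds $4k$. So assume that $|R\setminus R'|\le k/16$.

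For each triple with $Y_{a,s,g}=1$, choose one light item $\iota$ that witnesses it, and keep the sign $\sigma_{\iota,a}$ free. These signs are distinct. Fix all other signs, and let $\sigma$ be the vector of free ones. Then
$$\big((1+\ell_{a,s})\,O^*_{a,s,j}\big)_{(a,s,j)\in R'}=A\sigma+\text{a fixed vector},$$
where $A$ is a submatrix of a block-diagonal matrix with blocks $H$. Consequently
$$\|A\|^2\le D,\qquad\|A\|_F^2\ge\Phi-t\cdot k/16\ge kt/16 .$$

Success requires $\sum_{e\in R}(y_e-O^*_e)^2\le8c_1^2k/t$. For a fixed vector $y'$, this implies
$$\|A\sigma-y'\|_2^2\le(256t)^2\cdot8c_1^2k/t=2^{-7}kt<\tfrac14\|A\|_F^2 .$$
By Lemma 3.7, this has probability at most $2\exp(-c_0kt/(16D))$. Adding the two probabilities and including the factor 2 from Step 3 proves (2).

**Step 5: counting blocks.** Let $k=\lceil(S+4)/\gamma\rceil\le6S/\gamma$. Suppose that $k\le M$ and $T<hM/(4k)$.

Consider a run that satisfies (1). Fewer than $M/(4k)$ of its blocks make more than $h$ reads, and fewer than $M/(4k)$ cost more than $4k$. There are at least $M/(2k)$ blocks, so some block succeeds. Thus, with probability at least $1/2$, some starting state succeeds. But (2) bounds this probability by $2^S\cdot6\cdot2^{-S-4}=3/8$, a contradiction.

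Hence $k>M$ or $T\ge hM/(4k)$. In both cases
$$T+h\ge\frac{hM}{4k}\ge\frac{\gamma hM}{24S}=\Omega\Big(\frac{m^2dt}S\Big).\qquad∎$$

### 4.5 Matching Upper Bounds

The following algorithms are standard: tiling [DFE+22] and sampling from the softmax distribution. We verify their costs in our model.

**Proposition 4.8.** *Let $b\ge32\log n$ and $I=n^2db$. There is a universal $C$ such that the following hold.*

1. *If $C\max\{w,b\}\le S\le I$, there is a deterministic $2^{-b}$-accurate scheme with $W=O(I/w)$ and $T=O(I^2/(wS))$. It can be taken plain, with $w=\Theta(b)$.*
2. *If $b=O(\log n)$ and $d^{-1/2}\le\epsilon\le1$, there is a plain $\epsilon$-accurate scheme with $T=O(n^4d)$ and $S=O(\epsilon^{-2}\log n)$.*

*Proof.* (1) Store the tokens consecutively, each key before its value. Process the output in row-major order, $\Theta(S/b)$ entries at a time. For each such group, scan the cache twice.

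The first scan finds the maximum score of each query involved. The second accumulates numerators and denominators, with weights $\exp(\text{score}-\text{maximum})$ rounded to multiples of $2^{-b}/(8m)$. Every partial sum takes $O(b)$ bits. The denominator is at least 1, so each output has error at most $2\cdot2m\cdot2^{-b}/(8m)\le2^{-b}$. There are $O(I/S)$ groups, and a scan reads $O(I/w)$ pages.

(2) Handle one query at a time. Two scans find the maximum score and the sum of the rounded weights. A third scan draws $r=\lceil40/\epsilon^2\rceil$ independent token indices from the normalized weights, by comparing prefix sums with thresholds from the random string. Store only these indices. Then output the average of the sampled values, one coordinate at a time.

This takes $O(md+rd)=O(md)$ reads per query and $O(r\log n)$ bits. Each output entry has variance at most $1/r$ and bias at most $2^{-b}\le\epsilon/2$. By Markov's inequality, the sampling error has Frobenius norm at most $\frac\epsilon2\sqrt{md}$ with probability at least $9/10$. ∎

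When $wS\ge Ib\kappa$, the second term of Theorem 4.5 is the smaller one, and part (1) matches it up to a constant factor. For $b=\Theta(\log n)$ and $2^{-b}\le\epsilon\le2^{-17}$, the two parts together give a plain scheme with
$$(T+n^2d)S=O\big(n^4d\min\{d,\epsilon^{-2}\}\log n\big).$$
This is within a factor $O(\log n)$ of Theorem 4.7.

## 5 Conclusion

The $\Omega(n^2d)$ memory barrier for VAR attention persists when the cache is replaced by an arbitrary paged data structure. With large pages and high accuracy, no preprocessing improves the memory traffic of tiling by more than a constant factor. For a verbatim cache, the optimal product of reads and memory is $n^4d\min\{d,\epsilon^{-2}\}$ up to a logarithmic factor, in every dimension $2\le d\le n^2$.

Three questions remain open. The first is whether the term $n^2d/\kappa$ can be raised for small pages. Removing it altogether would give a polynomial static cell-probe lower bound. The second is the exact trade-off at coarse accuracy for each value of $S$, since we determine only the best product. The third is what happens when the decoder may write to external storage during the last scale.
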